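\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Short Time Chattering of Relaxed Optimal Actuator Locations for Stochastic Heat Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the actuator location of given volume that minimizes the cost of steering a stochastic heat equation into a mean square neighborhood of zero. We consider $C^1$ initial states that vanish on the boundary and satisfy a mild nondegeneracy condition, such as Morse functions or the first eigenfunction. In every dimension, and for every volume, nontrivial tolerance and bounded adapted noise coefficient, we prove that all relaxed optimal locations have infinite total variation once the horizon is short enough. At the regular part of the edge of the actuator, the rescaled density converges to a universal measure built from the ladder heights of a Gaussian random walk. We also treat the equation without noise on an interval, with any horizon. For a generic initial state, if the classical location problem is unsolvable for one tolerance, then for another tolerance it is solvable and all of its solutions have infinitely many components.
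\end{abstract}

\section{Introduction}
Let $w$ be a scalar Brownian motion on $(\Omega,\cF,\mathbb P)$, with augmented natural filtration $\{\cF_t\}_{t\ge0}$, and let $a$ be a bounded adapted real process on $[0,\infty)$. Let $D\subset\R^d$ be a bounded connected open set of class $C^2$. We write $\Delta$ for the Dirichlet Laplacian and $\|\cdot\|$ for the norm of $L^2(D)$. Fix $\alpha\in(0,1)$ and put
\[
\Theta=\Big\{\theta\in L^\infty(D;[0,1]) \Bigm| \int_D\theta\,dx=\alpha|D|\Big\}.
\]
For $\theta\in\Theta$ and $y_0\in L^2(D)$, consider
\begin{equation}\label{eq:main}
dy=(\Delta y+\theta^{1/2}u)\,dt+a(t)y\,dw(t),\quad t\in(0,T),\qquad y(0)=y_0 .
\end{equation}
The cost of the minimum norm control with tolerance $\e>0$ is
\[
N_\e(\theta)=\inf\Big\{\E\int_0^T\|u\|^2dt \Bigm| u\text{ adapted},\ \E\|y(T)\|^2\le\e\Big\}.
\]
A minimizer of $N_\e$ over $\Theta$ is a \emph{relaxed optimal actuator location}. A \emph{classical} one is a measurable set that solves
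\begin{equation}\label{eq:classical}
\min\{N_\e(\chi_G)\mid G\subset D,\ |G|=\alpha|D|\}.
\end{equation}

These problems were posed by Yang and Zhong \cite{YZ}, who described the relaxed solutions as Nash equilibria. Theorem 1.2 of \cite{YZ} asserts that \eqref{eq:classical} always has a solution. The argument there determines the optimal density only outside one level set of a switching function. We study what happens on that level set and next to it. We find that the assertion fails, and that the relaxed solution is also far from being a piecewise regular mixture.

We use the following assumption.
\begin{itemize}
\item[(A)] The function $y_0\in C^1(\overline D)$ vanishes on $\partial D$ and is nonzero a.e. For each $0<\ell<\max|y_0|$, there is a point where $|y_0|=\ell$ and $\nabla y_0\ne0$.
\end{itemize}
It holds for every Morse function in $C^2(D)\cap C^1(\overline D)$ that vanishes on $\partial D$. By Hopf's lemma, it also holds for the first eigenfunction. If (A) holds and $0<\e<\|y_0\|^2$, there are unique $b_0,c_0>0$ (see Lemma \ref{lem:limit}) such that
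\begin{equation}\label{eq:theta0}
\theta_0=\min\Big\{1,\Big(\frac{|y_0|}{c_0}-b_0\Big)_+\Big\}
\quad\text{satisfies}\quad
\int_D\theta_0\,dx=\alpha|D|,\quad \Big\|\frac{b_0y_0}{b_0+\theta_0}\Big\|^2=\e .
\end{equation}
The Lipschitz function $\theta_0$ is the weak limit of the optimal densities as $T\to0$. The regular part of the edge of its support,
\[
\Gamma=\{x\in D\mid |y_0(x)|=b_0c_0,\ \nabla y_0(x)\neq0\},
\]
is nonempty. Our main result is the following.

\begin{theorem}\label{thm:chatter}
Assume {\rm(A)} and $0<\e<\|y_0\|^2$. Let $O\subset D$ be an open set that meets $\Gamma$. There is $T_0>0$ such that, for $T<T_0$ and every relaxed optimal actuator location $\theta$, some point $\bar x\in O$ has the following properties.
\begin{enumerate}
\item[(1)] Every neighborhood of $\bar x$ contains a ball where $\theta=1$, a ball where $\theta=0$, and a ball where $\theta$ is continuous and $0<\theta<1$.
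\item[(2)] The total variation of $\theta$ is infinite in every neighborhood of $\bar x$.
\end{enumerate}
In particular, problem \eqref{eq:classical} has no solution for $T<T_0$.
\end{theorem}

Thus pieces of full strength appear precisely where the limit density falls to zero. The reason is a boundary layer, which we compute exactly. Let $\kappa$ be the law of the first positive value of a random walk that starts at $0$ and has centered Gaussian steps of variance $2$. Define
\begin{equation}\label{eq:mu}
U=\sum_{j\ge0}\kappa^{*j},\qquad \mu=U*U=\delta_0+2\kappa+3\kappa^{*2}+\cdots .
\end{equation}
For a unit vector $n$, we write $\mu(X\cdot n)$ for the product of $\mu$ in the direction $n$ with Lebesgue measure on $n^\perp$.

\begin{theorem}\label{thm:profile}
Assume {\rm(A)} and $0<\e<\|y_0\|^2$, and let $\theta_T$ be any relaxed optimal actuator location for the horizon $T$. Let $x_*\in\Gamma$, and let $n$ be the direction of $\nabla|y_0|(x_*)$. There are points $x_T\to x_*$ such that
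\[
T^{-1/2}\,\theta_T(x_T+\sqrt T X)\,dX\longrightarrow\frac{|\nabla y_0(x_*)|}{c_0}\,\mu(X\cdot n)\qquad\text{as }T\to0,
\]
vaguely on $\R^d$.
\end{theorem}

The measure $\mu$ does not depend on any of the data. Its atom is a wall of actuator material along the edge. Its density is positive right behind the wall, and this positivity is what forces Theorem \ref{thm:chatter}.

Our last result shows that classical solutions can be just as complicated.

\begin{theorem}\label{thm:classical}
Let $d=1$ and $a=0$, and fix any $T>0$. Let $\mathcal O_T$ be the set of $y_0\in L^2(D)$ for which \eqref{eq:classical} has no solution for some $\e>0$. Then $\mathcal O_T$ is open. For every $y_0\in\mathcal O_T$ outside a meager set, there is a tolerance $\e\in(0,\|e^{T\Delta}y_0\|^2)$ for which \eqref{eq:classical} has a solution, and no solution agrees a.e.\ with a finite union of intervals.
\end{theorem}

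By Theorem \ref{thm:chatter}, each $y_0$ satisfying (A) belongs to $\mathcal O_T$ for all small $T$.

Relaxed location problems for null controls were studied in \cite{MuP,GXY,YZ16}, and the computations of M\"unch and Periago \cite{MuP} indicate that intermediate densities occur. Recent work on parabolic actuator and sensor design includes \cite{MPT,TZ,AW}. For a randomized observability criterion, Privat, Tr\'elat and Zuazua \cite{PTZ} obtained open semi-analytic optimal sets for the heat equation, whereas they constructed initial data with Cantor type optimal sets for the wave equation \cite{PTZw}. Christof \cite{Ch} constructed a parabolic boundary control with infinitely many switches in time. We know of no earlier result on infinite spatial complexity of optimal heat actuators. Note that the data in Theorem \ref{thm:chatter} are not specially constructed.

The local mechanism is the chattering discovered by Fuller \cite{Fu}. For ordinary differential equations, a singular arc of order two cannot join a bang arc regularly while the singular control is strictly inside its bounds \cite{McP,ZB}. We show that our switching function solves a fourth order free boundary problem, to which this idea applies. The main difficulty is the strictness condition. The singular control is a nonlocal function of the unknown optimizer, and on $\Gamma$ it tends to the bound $0$. To determine its sign we go to the next order, where a nonlocal analogue of the biharmonic obstacle problem \cite{CF} appears. We solve that problem by the Wiener--Hopf factorization for random walks \cite{Fe}.

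Section \ref{sec:2} gives the optimality system, and Section \ref{sec:3} derives and studies the free boundary problem. Theorems \ref{thm:chatter} and \ref{thm:profile} are proved in Section \ref{sec:4}, and Theorem \ref{thm:classical} in Section \ref{sec:5}.

\section{Characterization of the relaxed optimal actuator location}\label{sec:2}
In this section, we derive a penalized form of the game used in \cite{GXY,YZ} and find its limit as $T\to0$.

Let $K=L^2(\Omega,\cF_T,\mathbb P)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. We use $(\cdot,\cdot)$ and $\|\cdot\|$ in $L^2(D;K)$ as well. Let $\cE(t)=\exp(\int_0^ta\,dw-\frac12\int_0^ta^2dt')$ and $\be=\cE(T)$. For $s\in[0,1]$, set
\[
t_s=T(1-s),\quad R_s=\frac{\cE(T)}{\cE(t_s)},\quad M_s\xi=R_s\,\E[R_s\xi\mid\cF_{t_s}],\quad S_s=e^{sT\Delta},\quad g=S_1y_0 .
\]
We have $1\le\E[R_s^2\mid\cF_{t_s}]\le e^{\|a\|_\infty^2Ts}$. Hence the operators $M_s$ on $K$ are uniformly bounded, self-adjoint and nonnegative. The subspace $K_s=R_sL^2(\Omega,\cF_{t_s},\mathbb P)$ contains $\be$ and the range of $M_\sigma$ for each $\sigma\ge s$. On this subspace $M_s$ is multiplication by $\E[R_s^2\mid\cF_{t_s}]$, so
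\begin{equation}\label{eq:M}
|(M_s-I)\xi|\le CTs|\xi|,\qquad \xi\in K_s .
\end{equation}
The solution of \eqref{eq:main} satisfies $y(T)=g\be+L_\theta u$, where $L_\theta u=T\int_0^1R_sS_s\theta^{1/2}u(t_s)\,ds$. On adapted controls the adjoint is $(L_\theta^*\eta)(t_s)=\theta^{1/2}S_s\E[R_s\eta\mid\cF_{t_s}]$. Therefore $L_\theta L_\theta^*=T\Lambda_\theta$, where
\[
\Lambda_\theta=\int_0^1S_s\theta M_sS_s\,ds,\qquad
(\Lambda_\theta\eta,\eta)=\int_D\theta H_\eta,\qquad
H_\eta=\int_0^1\langle M_sS_s\eta,S_s\eta\rangle\,ds .
\]
Since $S_s$ is compact on $L^2(D)$, weak$^*$ convergence of $\theta$ implies strong convergence of $\Lambda_\theta$.

For $b>0$, we call $(\theta,\eta)\in\Theta\times L^2(D;K)$ a \emph{$b$-equilibrium} if
\begin{equation}\label{eq:eta}
b\eta+\Lambda_\theta\eta=g\be
\end{equation}
and $\theta$ maximizes $\int_D\theta H_\eta$ over $\Theta$. By the bathtub principle, the second condition means that, for some $c\ge0$, the \emph{switching function} $h=H_\eta-c^2$ satisfies
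\begin{equation}\label{eq:switch}
\theta=1\ \text{ a.e. on }\{h>0\},\qquad\theta=0\ \text{ a.e. on }\{h<0\}.
\end{equation}

\begin{lemma}\label{lem:nash}
Let $y_0\ne0$.
\begin{enumerate}
\item[(1)] For each $b>0$ there is a $b$-equilibrium. Its component $\eta=\eta_b$ is unique, and
\begin{equation}\label{eq:V}
b\|\eta\|^2+\int_D\theta H_\eta\le\alpha^{-1}e^{\|a\|_\infty^2T}\|y_0\|^2 .
\end{equation}
The range of $b\mapsto b^2\|\eta_b\|^2$ is $(0,\|g\be\|^2)$.
\item[(2)] If $\e=b^2\|\eta_b\|^2$, then $\theta$ is a relaxed optimal actuator location if and only if $(\theta,\eta_b)$ is a $b$-equilibrium. Moreover, the infimum in \eqref{eq:classical} equals $\min_\Theta N_\e$.
\end{enumerate}
\end{lemma}
\begin{proof}
The $b$-equilibria are the saddle points of
\[
J(\theta,\eta)=2(g\be,\eta)-b\|\eta\|^2-\int_D\theta H_\eta .
\]
This function is affine and weakly continuous on the weakly compact set $\Theta$, and it is continuous and strongly concave in $\eta$. By the minimax theorem \cite[Chapter VI]{ET}, saddle points exist, and their first components are the minimizers of $\max_\eta J(\cdot,\eta)$. By strong concavity of $\min_\theta J(\theta,\cdot)$, its maximizer $\eta_b$ is unique and continuous in $b$. The value $V$ of the game is the left side of \eqref{eq:V}.

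For any $\theta$, $u$ and $\eta$, completing squares gives
\begin{equation}\label{eq:dual}
T\,\E\int_0^T\|u\|^2dt+b^{-1}\E\|y(T)\|^2\ge J(\theta,\eta).
\end{equation}
The choice $\theta=\alpha$, $u=-\alpha^{-1/2}T^{-1}\cE(t)e^{t\Delta}y_0$ gives $y(T)=0$, which proves \eqref{eq:V}. Thus $b\eta_b\to0$ as $b\to0$, while $b\eta_b\to g\be$ as $b\to\infty$ by \eqref{eq:eta}. Also $(\Lambda_\theta\eta_b,\eta_b)>0$ at an equilibrium. Otherwise $b\eta_b=g\be$, and then $\int\theta H_{\eta_b}\ge\alpha\int H_{\eta_b}>0$. Hence $0<b\|\eta_b\|<\|g\be\|$, and (1) follows.

By \eqref{eq:dual}, $TN_\e(\theta)+\e/b\ge\max_\eta J(\theta,\eta)\ge V$ for all $\theta\in\Theta$. At an equilibrium, the control $u=-T^{-1}L_\theta^*\eta_b$ gives $y(T)=b\eta_b$ and equality throughout. This proves the characterization.

Finally, let $(\theta,\eta_b)$ be an equilibrium, and let $\chi_{G_j}\in\Theta$ converge weakly$^*$ to $\theta$. The controls $-(1+\delta)T^{-1}L_{\chi_{G_j}}^*\eta_b$ have costs tending to $(1+\delta)^2N_\e(\theta)$ and final states tending to $b\eta_b-\delta\Lambda_\theta\eta_b$. For small $\delta>0$, this limit has squared norm less than $\e$. So the two infima agree.
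\end{proof}

\begin{lemma}\label{lem:limit}
Assume {\rm(A)} and $0<\e<\|y_0\|^2$. Then \eqref{eq:theta0} determines unique $b_0,c_0>0$, and $b_0c_0<\max|y_0|$. As $T\to0$, the equilibria with $b^2\|\eta\|^2=\e$ satisfy
\[
(b,c)\to(b_0,c_0),\qquad\theta\rightharpoonup\theta_0\ \text{weakly}^*,\qquad H_\eta\to y_0^2/(b_0+\theta_0)^2\ \text{in }L^1(D).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:V} and \eqref{eq:switch}, $\e/b+c^2\alpha|D|\le C$. By \eqref{eq:eta}, $\|g\be\|\le(1+C/b)\sqrt\e$, which bounds $b$ above because $\|g\be\|\to\|y_0\|>\sqrt\e$. Pass to a subsequence with $b\to b_0>0$ and $c\to c_0\ge0$. Define $\theta_0$ by the formula in \eqref{eq:theta0}, with $\theta_0=1$ if $c_0=0$. Put $\zeta_0=y_0/(b_0+\theta_0)$ and $h_0=\zeta_0^2-c_0^2$. The pair $(\theta_0,h_0)$ satisfies \eqref{eq:switch}, so $(\theta-\theta_0)(h-h_0)\ge0$.

By \eqref{eq:M}, $H_{\zeta_0\be}\to\zeta_0^2$ in $L^1$, and $\phi=\eta-\zeta_0\be$ satisfies
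\[
\|b\phi+\Lambda_\theta\phi+\Lambda_{\theta-\theta_0}(\zeta_0\be)\|\to0 .
\]
Taking the inner product with $\phi$ yields
\[
b\|\phi\|^2+\frac12\int_D(\theta+\theta_0)H_\phi+\frac12\int_D(\theta-\theta_0)(h-h_0)\to0 .
\]
Thus $\|\phi\|\to0$ and $H_\eta\to\zeta_0^2$. It follows that $\|\Lambda_{\theta-\theta_0}(\zeta_0\be)\|\to0$, so $\int(\theta-\theta_0)\zeta_0\psi\to0$ for all $\psi\in L^2(D)$. Since $\zeta_0\ne0$ a.e., we get $\theta\rightharpoonup\theta_0$. Both equations in \eqref{eq:theta0} follow, and the first forces $0<b_0c_0<\max|y_0|$.

It remains to prove uniqueness, which also removes the subsequence. With $\ell=b_0c_0$,
\[
\theta_0=\min\{1,b_0(|y_0|/\ell-1)_+\},\qquad
b_0|\zeta_0|=\min\Big\{|y_0|,\max\Big(\ell,\frac{b_0|y_0|}{1+b_0}\Big)\Big\}.
\]
The set $\{0<\theta_0<1\}$ is open and nonempty. Hence the volume constraint makes $\ell$ strictly increasing in $b_0$, and then $b_0\|\zeta_0\|$ is strictly increasing in $b_0$ too.
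\end{proof}

\section{A fourth order free boundary problem}\label{sec:3}
In this section, we find the equation for $h$ and draw two local consequences.

From now on, derivatives are taken in the variable $X=(x-x_T)/\sqrt T$, for a center $x_T$ to be chosen. Then $S_s$ is the Dirichlet heat semigroup of $D_T=(D-x_T)/\sqrt T$. It is dominated by the heat semigroup $P_s$ of $\R^d$, whose kernel we denote by $p_s$. For $0<s\le1$ we have
\begin{equation}\label{eq:heat}
\|\Delta S_su\|_\infty\le Cs^{-1}\|u\|_\infty,\qquad|\nabla^jS_su|\le Cs^{-j/2}\|u\|_\infty .
\end{equation}
The first bound follows from the Gaussian estimates in \cite[Chapter 6]{Ou}. The second is the usual interior estimate. In interior estimates, constants depend on a lower bound for the distance to $\partial D_T$, but not on $T$. Both bounds extend to $K$-valued functions by pairing with unit vectors.

For $u$ in the domain of $\Delta$, put $[u]=\|u\|_\infty+\|\Delta u\|_\infty$. Since $S_su=S_1u-\int_s^1S_\sigma\Delta u\,d\sigma$, in the interior we have
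\begin{equation}\label{eq:heat2}
|\nabla^jS_su|\le C[u]\Big(1+\int_s^1\sigma^{-j/2}d\sigma\Big).
\end{equation}
Let $Q(u,v)=\int_0^1\langle S_su,S_sv\rangle ds$. Every solution $z$ of the heat equation satisfies $\Delta|z|^2=\partial_s|z|^2+2|\nabla z|^2$. Applying this to $S_su$ and $\nabla S_su$ gives, when $[u]<\infty$,
\begin{align}
\Delta Q(u,u)&=|S_1u|^2-|u|^2+2\int_0^1|\nabla S_su|^2ds,\label{eq:Q2}\\
\Delta^2Q(u,u)&=2\langle S_1u,\Delta S_1u\rangle-2\langle u,\Delta u\rangle+4|\nabla S_1u|^2-4|\nabla u|^2+4\int_0^1|\nabla^2S_su|^2ds .\label{eq:Q4}
\end{align}
We compare $\eta$ with the scalar function $\zeta$ obtained by removing the noise and keeping $\theta$:
\[
b\zeta+\Lambda^0_\theta\zeta=g,\qquad\Lambda_\theta^0=\int_0^1S_s\theta S_s\,ds,\qquad z_s=S_s\zeta .
\]

\begin{proposition}\label{prop:fourth}
Suppose that $T\le1$ or $a=0$. Let $0\le\theta\le1$ be measurable, let $b\ge b_1>0$, and let $\eta$ solve \eqref{eq:eta}. Then $[\zeta]\le C/b$ and
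\begin{equation}\label{eq:lapzeta}
b\Delta\zeta=\theta\zeta+\Delta g-S_1(\theta z_1)+\Lambda^0_\theta\Delta\zeta .
\end{equation}
Moreover, $H_\eta\in W^{4,p}_{\rm loc}$ for all $p<\infty$, and there are continuous functions $F,k$ such that
\begin{equation}\label{eq:fourth}
\Delta^2H_\eta=F-k\theta .
\end{equation}
Up to interior errors $O(T^{3/4})$, which vanish when $a=0$, we have
\begin{gather}
H_\eta=\int_0^1z_s^2\,ds,\qquad\Delta H_\eta=z_1^2-\zeta^2+2\int_0^1|\nabla z_s|^2ds,\qquad k=\frac{2\zeta^2}b,\label{eq:H}\\
F=2z_1\Delta z_1+\frac{2\zeta}b\big(S_1(\theta z_1)-\Delta g-\Lambda^0_\theta\Delta\zeta\big)+4|\nabla z_1|^2-4|\nabla\zeta|^2+4\int_0^1|\nabla^2z_s|^2ds .\label{eq:F}
\end{gather}
The constants depend on $D$, $b_1$, $\|a\|_\infty$ and a bound for $\|S_{1/2}y_0\|_\infty$, and not otherwise on $T$, $b$ or $\theta$.
\end{proposition}
\begin{proof}
We first show that $(b+\Lambda_\theta)u=f$ implies $\|u\|_\infty\le C\|f\|_\infty$. The kernel of $\Lambda_\theta$ is bounded in operator norm by $C\rho(X-Y)$, where $\rho=\int_0^1p_{2s}\,ds$. Note that $e^{|X|}\rho\in L^1\cap L^r$ for some $r>1$. Let $\varphi=\delta|X-X_0|$. For small $\delta$, conjugation by $e^\varphi$ changes $\Lambda_\theta$ by at most $b_1/2$ in the $L^2$ operator norm. Since $\Lambda_\theta\ge0$, we get $\|e^{-\varphi}u\|_{L^2}\le C\|f\|_\infty$. Now
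\[
e^{-\varphi}|u|\le Ce^{-\varphi}|f|+C(e^{|X|}\rho)*(e^{-\varphi}|u|),
\]
and finitely many applications of Young's inequality bound $e^{-\varphi}u$ in $L^\infty$. As $X_0$ is arbitrary, the claim follows.

The claim and \eqref{eq:eta} give $\|b\eta\|_\infty\le C$. The difference $\tilde\eta=\eta-\zeta\be$ solves
\[
(b+\Lambda_\theta)\tilde\eta=-\int_0^1S_s(\theta z_s)\,(M_s-I)\be\,ds,
\]
so $\|\tilde\eta\|_\infty\le CT$. Here and below, estimates for $\zeta$ are the case $a=0$ of those for $\eta$. Next,
\begin{equation}\label{eq:holder}
\|S_s\eta-\eta\|_\infty\le Cs^{1/2},\qquad\|(M_s-I)\eta\|_\infty\le C\min(s,T).
\end{equation}
The first bound follows from \eqref{eq:eta} and $\|(S_s-I)S_\sigma\|_{L^\infty\to L^\infty}\le C(s/\sigma)^{1/2}$. For the second, \eqref{eq:eta} shows that $b\eta$ differs from a $K_s$-valued function by $\int_0^sS_\sigma\theta M_\sigma S_\sigma\eta\,d\sigma=O(s)$. Also $\eta$ differs from the $K_s$-valued function $\zeta\be$ by $O(T)$. So \eqref{eq:M} applies in both ways.

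Applying $\Delta$ to \eqref{eq:eta}, we obtain
\begin{equation}\label{eq:lapeta}
b\Delta\eta-\theta\eta=\be\Delta g-S_1(\theta\eta)-\int_0^1\Delta S_s\big(\theta(M_sS_s\eta-\eta)\big)ds .
\end{equation}
The integral converges uniformly by \eqref{eq:heat} and \eqref{eq:holder}. Hence $\eta$ lies in the domain of $\Delta$, $[b\eta]\le C$, and the right side is continuous. Subtracting the same identity for $\zeta$, multiplied by $\be$, gives
\[
[\tilde\eta]\le CT+C\int_0^1\min(s^{1/2},T)\frac{ds}s\le CT^{3/4}.
\]
Integrating $\frac d{ds}S_s(\theta z_s)$ over $(0,1)$ gives \eqref{eq:lapzeta}.

Write $H_\eta=Q(\eta,\eta)+\mathcal R$, where $\mathcal R=\int_0^1\langle(M_s-I)S_s\eta,S_s\eta\rangle ds$. Since $M_s$ is self-adjoint and commutes with $S_s$, each derivative of $\mathcal R$ of order at most four is a sum of terms
\[
\int_0^1\langle\nabla^iS_s(M_s-I)\eta,\nabla^jS_s\eta\rangle\,ds,\qquad i\le j,\quad i+j\le4 .
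\]
By \eqref{eq:heat}, \eqref{eq:heat2} and \eqref{eq:holder}, the integrands are at most $C\min(s,T)s^{-1}\log(2/s)$. Thus $\mathcal R=O(T^{3/4})$ in $C^4$ in the interior.

Now insert \eqref{eq:lapeta} into \eqref{eq:Q4}. This proves \eqref{eq:fourth} with $k=2|\eta|^2/b$ and with $F$ continuous, by \eqref{eq:heat2}. Elliptic regularity gives $H_\eta\in W^{4,p}_{\rm loc}$. Each of $Q(u,u)$, \eqref{eq:Q2} and \eqref{eq:Q4} is a quadratic form bounded by $C[u]^2$ in the interior. Since $|\be|^2=1+O(T)$, replacing $\eta$ by $\zeta$ in them costs $O(T^{3/4})$. Together with \eqref{eq:lapzeta}, this gives \eqref{eq:H} and \eqref{eq:F}. If $a=0$, then $\eta=\zeta$ and $\mathcal R=0$.
\end{proof}

At an equilibrium, $h\in C^3$ therefore solves \eqref{eq:switch} and $\Delta^2h=F-k\theta$. Since $\Delta^2h=0$ a.e.\ on $\{h=0\}$, we have
\begin{equation}\label{eq:singular}
k\theta=F\quad\text{a.e. on }\{h=0\}.
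\end{equation}
We call a point \emph{unsaturated} if $0<F<k$ there. The next lemma is an instance of the energy method for compact supports; compare Bernis \cite{Be}.

\begin{lemma}\label{lem:core}
There is $\e_d>0$ with the following property. If $\min(F,k-F)\ge\delta>0$ and $|h|\le\e_d\delta r^4$ on a ball $B_r\Subset D_T$, then $h=0$ on $B_{r/2}$.
\end{lemma}
\begin{proof}
After scaling, $r=1$ and $h\Delta^2h\le-|h|$. Put $r_j=\frac12+2^{-j-1}$ and $Y_j=\int_{B_{r_j}}h^2$. Let $\chi$ be a standard cutoff between $B_{r_{j+1}}$ and $B_{r_j}$, and let $u=\chi^4h$. Then $\int\Delta h\,\Delta u+\int|u|\le0$. We expand $\Delta u$ and use $\int\chi^2|\nabla h|^2\le2\int\chi^2|h\Delta h|+C4^jY_j$ to absorb the cross terms. This gives
\[
\|\Delta u\|_{L^2}^2+\|u\|_{L^1}\le C16^jY_j .
\]
The Nash inequality $\|u\|_{L^2}^2\le C\|\Delta u\|_{L^2}^{2d/(d+4)}\|u\|_{L^1}^{8/(d+4)}$ yields $Y_{j+1}\le C^{j+1}Y_j^{1+4/(d+4)}$. Hence $Y_j\to0$ if $Y_0$ is small.
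\end{proof}

The following is a version of the junction principle of \cite{McP} in several variables.

\begin{lemma}\label{lem:junction}
Let $Z$ be the interior of $\{h=0\}$, and let $\bar X\in\partial Z\cap D_T$ be unsaturated. Then in every neighborhood of $\bar X$, the function $h$ takes both signs and $\theta$ has infinite total variation.
\end{lemma}
\begin{proof}
Let $B$ be a ball centered at $\bar X$ whose closure consists of unsaturated points. By continuity, $h(\bar X)=\Delta h(\bar X)=0$. Suppose that $h\le0$ on $B$. Then $\Delta^2h\ge0$, so $\Delta h$ has nonnegative averages over balls centered at $\bar X$. The spherical means of $h$ are therefore nonnegative. Thus $h=0$ on $B$, contrary to $\bar X\notin Z$. The case $h\ge0$ is symmetric.

Suppose that $\theta\in BV(B)$. By \eqref{eq:singular} and the coarea formula, the sets $\{h>0\}$, $\{h<0\}$ and $\{h=0\}$ have finite perimeter in $B$. They partition $B$, and each has positive measure. By the structure theorem for such partitions \cite[Theorem 4.17]{AFP}, at $\mathcal H^{d-1}$-a.e.\ point of the reduced boundary of $\{h=0\}$, one of the other two sets has density $1/2$. Take such a point as the origin. In suitable coordinates, $\{h=0\}$ blows up to $\{X_1<0\}$ and, say, $\{h>0\}$ blows up to $\{X_1>0\}$.

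We claim that $A(r)=r^{-4}\sup_{B_r}|h|$ is bounded on some interval $(0,r_0]$. If not, choose $r_j\to0$ with $A(r_j)=\max_{[r_j,r_0]}A\to\infty$. By interior estimates, a subsequence of $h(r_jX)/(r_j^4A(r_j))$ converges locally uniformly to a nonzero entire biharmonic function that vanishes on a half-space. This contradicts analyticity.

Consequently $r^{-4}h(rX)$ converges along a sequence $r\to0$ to a function $h_\infty\ge0$. It vanishes for $X_1<0$ and solves $\Delta^2h_\infty=(F-k)(0)\chi_{\{X_1>0\}}$. By analyticity again, $h_\infty=(F-k)(0)(X_1)_+^4/24$. This is negative for $X_1>0$, a contradiction. If the second set is $\{h<0\}$, we obtain both $h_\infty\le0$ and $h_\infty=F(0)(X_1)_+^4/24$, which is again a contradiction.
\end{proof}

\section{Chattering of the relaxed optimal actuator location}\label{sec:4}
In this section, we prove Theorems \ref{thm:chatter} and \ref{thm:profile}. We assume (A) and fix $0<\e<\|y_0\|^2$. On $\R^d$, define
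\[
m=\int_0^1P_s\,ds,\qquad\Pi_\theta=\int_0^1P_s\theta P_s\,ds,\qquad q(u)=\int_0^1(P_su)^2ds .
\]
The symbol of $m$ is $(1-e^{-|\xi|^2})/|\xi|^2$. Hence $\Delta m=P_1-I$ and $m^{-1}=-\Delta+\mathcal B$, where $\mathcal B$ has the Schwartz symbol $|\xi|^2/(e^{|\xi|^2}-1)$.

First, we solve the boundary layer problem.

\begin{lemma}\label{lem:WH}
There is a constant $\tau>0$ with the following property. For an affine function $f\not\equiv0$, let
\[
\mu_f=|\nabla f|\,\mu\big(f/|\nabla f|-\tau\big)\quad\text{if }\nabla f\ne0,\qquad\mu_f=f_+\,dX\quad\text{if }\nabla f=0,
\]
and put $\Phi_f=f-m\mu_f$. Then
\begin{enumerate}
\item[(1)] $P_s\mu_f\le Cs^{-1/2}(1+|X|)$ for $0<s\le2$, and $\Phi_f$ is continuous;
\item[(2)] $m\Phi_f\le0$, with equality exactly on $\supp\mu_f$;
\item[(3)] $\Phi_f=P_1\Phi_f$ and $(2P_1-P_2)\mu_f>0$ on $\supp\mu_f$.
\end{enumerate}
\end{lemma}
\begin{proof}
The case of constant $f$ is immediate, so we may take $d=1$ and $f(X)=X+\tau$. Let a check denote reflection. The steps of our random walk have density $p_1$. By \cite[Section XII.3]{Fe}, $\kappa$ is a probability measure on $(0,\infty)$, and
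\begin{equation}\label{eq:WH}
\delta_0-p_1=(\delta_0-\kappa)*(\delta_0-\check\kappa),\qquad\kappa=p_1*\check U\quad\text{on }(0,\infty).
\end{equation}
The renewal measure $U$ has uniformly bounded mass on unit intervals. So $\kappa$ has moments of all orders, and $\mu([X,X+1])\le C(1+|X|)$. This gives (1).

Dividing $1-e^{-\xi^2}=|1-\hat\kappa(\xi)|^2$ by $\xi^2$ and letting $\xi\to0$ shows that $\kappa$ has mean $1$. Thus $\bar\kappa(X)=\chi_{\{X>0\}}\kappa((X,\infty))$ is a probability density, with Fourier transform $(1-\hat\kappa)/(i\xi)$. It follows that $m$ is convolution with $\bar\kappa*\check{\bar\kappa}$. The renewal identity $\bar\kappa*U=\chi_{(0,\infty)}$ gives $\bar\kappa*\bar\kappa*\mu=X_+$.

Let $Y$ be a random variable with density $\bar\kappa*\bar\kappa$, and set $\tau=\E Y$. Then $m^2\mu(X)=\E(X+Y)_+$, and so
\[
m\Phi_f(X)=X+\tau-\E(X+Y)_+=-\E(X+Y)_- .
\]
This vanishes for $X\ge0$ and is negative for $X<0$, which proves (2). Differentiating twice on $(0,\infty)$ gives the first part of (3).

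Finally, \eqref{eq:WH} gives $(I-P_1)^2\mu=(\delta_0-\check\kappa)^{*2}$, which vanishes on $(0,\infty)$. On that half-line, $(2P_1-P_2)\mu=\mu\ge2\kappa\ge2p_1$. The function $(2P_1-P_2)\mu$ is continuous, so it is positive at $0$ as well.
\end{proof}

To localize the optimality system, we use the weight $\omega=(1+\vartheta^2|X|^2)^{-d-4}$ and the norm $\|u\|_\omega^2=\int\omega u^2$.

\begin{lemma}\label{lem:weight}
For a sufficiently small fixed $\vartheta>0$, the following holds whenever $b_0/2\le b\le2b_0$ and $0\le\theta\le1$. Let $u$ be a function and $\psi$ a signed Radon measure such that $u$ and $m|\psi|$ grow at most linearly. If $bu+\Pi_\theta u+m\psi=r$, then
\[
\frac b2\|u\|_\omega^2+\int\omega\theta q(u)+\int\omega\,mu\,d\psi\le C\|r\|_\omega^2 ,
\]
where $C$ depends only on $b_0$ and $d$.
\end{lemma}
\begin{proof}
For $\vartheta\le1$ we have $|\nabla\omega|+|\Delta\omega|\le C\vartheta\omega$ and
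\[
|\omega(X)-\omega(Y)|\le C\vartheta(1+|X-Y|)^{2d+9}\min(\omega(X),\omega(Y)).
\]
The kernels of $m$, $\nabla m$, $\mathcal B$ and $P_s$, $s\le1$, have uniformly bounded absolute moments of each order. By Young's inequality these operators are bounded on $L^2_\omega$, and their commutators with $\omega$ map $L^2_\omega$ to $L^2_{1/\omega}$ with norm at most $C\vartheta$. We test the equation with
\[
v=m^{-1}(\omega\,mu)=\omega u-2\nabla\omega\cdot\nabla mu-(\Delta\omega)mu+[\mathcal B,\omega]mu .
\]
Then $\|v-\omega u\|_{1/\omega}\le C\vartheta\|u\|_\omega$, and $\int v\,m\psi=\int\omega\,mu\,d\psi$ by Fubini's theorem. Also $\int v\,\Pi_\theta u=\int\omega\theta q(u)+O(\vartheta)\|u\|_\omega^2$. For small $\vartheta$, the errors are absorbed by $b\|u\|_\omega^2$.
\end{proof}

Now consider any sequence $T\to0$, any corresponding optimal densities $\theta$, and centers $x_T\to x_*\in D$ with $y_0(x_*)\ne0$. Changing the sign of $y_0$ does not affect $\theta$, so we assume $y_0(x_*)>0$. Extend $\theta$, $\zeta$, $\Delta\zeta$, $g$, $\Delta g$ and $H_\eta$ by zero outside $D_T$, and put $\phi=\zeta-c$.

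Let $B^T$ be the ball $\{|X|\le\frac14T^{-1/2}\operatorname{dist}(x_*,\partial D)\}$. For bounded $u$ and $s\le1$, the function $S_su-P_su$ and its derivatives are $O(e^{-1/(CT)})\|u\|_\infty$ on $B^T$, by the maximum principle and interior estimates. We will therefore replace $S_s$ by $P_s$ near the origin without further comment. Proposition \ref{prop:fourth} gives
\begin{equation}\label{eq:local}
b\phi+\Pi_\theta\phi+c\,m\theta=g-bc+r_1,\qquad h=2c\,m\phi+q(\phi)+r_2\qquad\text{on }\R^d .
\end{equation}
The errors $r_i$ are uniformly bounded on $\R^d$, and they are $O(T^{3/4})$ on $B^T$. The integral of $\omega$ outside $B^T$ is $O(T^4)$, so $\|r_i\|_\omega=O(T^{3/4})$.

Since $y_0\in C^1(\overline D)$, we also have, locally uniformly in $X$,
\begin{equation}\label{eq:g}
g(X)-g(0)=\sqrt T\,\big(\nabla_xy_0(x_*)\cdot X+o(1)\big),\qquad\Delta g=o(\sqrt T).
\end{equation}
Moreover, $|g(X)-g(0)|+|\Delta g(X)|\le C\sqrt T(1+|X|)$ on $\R^d$.

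\begin{lemma}\label{lem:gray}
If $0<\theta_0(x_*)<1$, then $h=0$ on $\{|X|<1/2\}$ for small $T$.
\end{lemma}
\begin{proof}
Put $\bar\theta=\theta_0(x_*)$. Since $y_0(x_*)=c_0(b_0+\bar\theta)$, we have $\|g-bc-c\bar\theta\|_\omega\to0$. By \eqref{eq:switch}, $(\theta-\bar\theta)h\ge0$. Hence $\psi=c(\theta-\bar\theta)$ satisfies
\begin{equation}\label{eq:mono}
\int\omega\psi\,m\phi=\frac12\int\omega(\theta-\bar\theta)(h-q(\phi)-r_2)\ge-\frac12\int\omega\theta q(\phi)-\frac12\int\omega|\theta-\bar\theta||r_2| .
\end{equation}
Lemma \ref{lem:weight} gives $\|\phi\|_\omega\to0$. Then $\|m(\theta-\bar\theta)\|_\omega\to0$ by \eqref{eq:local}, and applying $m^{-1}$ shows that $\theta\rightharpoonup\bar\theta$.

As $[\zeta]\le C$, we have $\zeta\to c_0$ in $C^1_{\rm loc}$, and $z_s\to c_0$ in $C^2_{\rm loc}$ for each $s>0$. Write $\Lambda^0_\theta\Delta\zeta=\int_0^1S_s(\theta\Delta z_s)ds$. Dominated convergence in \eqref{eq:H} and \eqref{eq:F}, justified by \eqref{eq:heat2}, gives
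\begin{equation}\label{eq:Fk}
h\to0,\qquad k\to2c_0^2/b_0,\qquad F\to2c_0^2\bar\theta/b_0
\end{equation}
locally uniformly. Lemma \ref{lem:core} completes the proof.
\end{proof}

Next let $x_*\in\Gamma$, and put
\[
\nu=\sqrt T+|g(0)-bc| .
\]
Then $\nu\to0$. By \eqref{eq:g}, along a subsequence $(g-bc)/\nu$ converges, locally uniformly and in $L^2_\omega$, to an affine function $f$. Since $\nabla y_0(x_*)\ne0$, we have $f\not\equiv0$.

\begin{lemma}\label{lem:edge}
Along this subsequence, $\int\omega\theta\le C\nu$ and $b\phi/\nu\to\Phi_f$ in $L^2_\omega$. Also, $c\theta/\nu\to\mu_f$ as tempered distributions.
\end{lemma}
\begin{proof}
Lemma \ref{lem:weight} and \eqref{eq:mono}, with $\bar\theta=0$, give $\|\phi\|_\omega^2\le C\nu^2+CT^{3/4}\int\omega\theta$. Since $\omega\le Cm\omega$, equation \eqref{eq:local} gives $\int\omega\theta\le C\|m\theta\|_\omega\le C(\nu+\|\phi\|_\omega)$. Therefore
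\[
\|\phi\|_\omega+\int\omega\theta\le C\nu,\qquad\int\omega\theta|r_2|=o(\nu^2).
\]
In particular $\theta\to0$ in $L^1_{\rm loc}$, so $\|\Pi_\theta\Phi_f\|_\omega$ and $\int\omega\theta q(\Phi_f)$ tend to zero.

Set $u=\phi/\nu-\Phi_f/b$ and $\psi=c\theta/\nu-\mu_f$. Then $\|bu+\Pi_\theta u+m\psi\|_\omega\to0$. By Lemma \ref{lem:WH}(2),
\begin{equation}\label{eq:cross}
\int\omega\,mu\,d\psi\ge\frac c{\nu^2}\int\omega\theta\,m\phi-\int\frac\phi\nu\,m(\omega\mu_f).
\end{equation}
By \eqref{eq:mono} and $\frac12q(\phi/\nu)\le q(u)+q(\Phi_f/b)$, the first term on the right is at least $-\int\omega\theta q(u)-o(1)$.

For the second term, let $\Psi$ be any weak limit point of $\phi/\nu$ in $L^2_\omega$. On $\{\theta<1\}$ we have $h\le0$, and hence $2c\,m\phi\le|r_2|$. Since $\int_{\{\theta=1\}}\omega\to0$, it follows that $m\Psi\le0$ a.e. By Lemma \ref{lem:WH}(1), $m(\omega\mu_f)\le C(1+|X|)\omega$, so this function lies in $L^2_{1/\omega}$. Thus the last integral in \eqref{eq:cross} tends, along the corresponding subsequence, to
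\[
\int\Psi\,m(\omega\mu_f)=\lim_{s\to0}\int m\Psi\;P_s(\omega\mu_f)\le0 .
\]
Lemma \ref{lem:weight} now gives $\|u\|_\omega\to0$. Then $\|m\psi\|_\omega\to0$, and we apply $m^{-1}$.
\end{proof}

Weak convergence of $\theta/\nu$ does not determine the sign of $F$, because the quadratic terms in \eqref{eq:F} are sensitive to concentration at small scales. The key step is to exclude such concentration at degenerate zeros of $h$.

\begin{proposition}\label{prop:unsat}
In the setting of Lemma \ref{lem:edge}, suppose that $h(0)=\Delta h(0)=0$ along the sequence. Then the origin is unsaturated for small $T$.
\end{proposition}
\begin{proof}
Since $\phi\to0$ and $\theta\rightharpoonup0$, the limits \eqref{eq:Fk} hold with $\bar\theta=0$. So $F(0)<k(0)$ for small $T$, and it remains to prove $F(0)>0$. Write $\Phi=\Phi_f$. For fixed $s>0$, Lemma \ref{lem:edge} gives
\begin{equation}\label{eq:smooth}
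\frac b\nu P_s\phi\to P_s\Phi\ \text{ in }C^2_{\rm loc},\qquad\frac c\nu P_s\theta(0)\to P_s\mu_f(0),
\end{equation}
with uniform bounds for $s$ in compact subsets of $(0,2]$. Define
\[
j(s)=\int_0^sP_\sigma\theta(0)\,d\sigma,\qquad I(s)=\int_0^sP_\sigma|\Delta\zeta|(0)\,d\sigma .
\]

\emph{Step 1: a bound for $j(1)$.} From $\Delta h(0)=0$ and \eqref{eq:H} we get $\zeta(0)^2\ge z_1(0)^2-o(\nu)$. Both $\zeta(0)$ and $z_1(0)$ tend to $c_0>0$, so $\phi(0)\ge P_1\phi(0)-o(\nu)$.

The functions $P_s\phi$ are uniformly bounded, and they tend to zero locally uniformly in $(s,X)\in[0,1]\times\R^d$. Split the spatial integral defining $\Pi_\theta\phi(0)$ at a large radius, and use $\int\omega\theta\le C\nu$ outside. This gives $|\Pi_\theta\phi(0)|\le o(1)(j(1)+\nu)$. Since $m\theta(0)=j(1)$, the first equation in \eqref{eq:local} yields
\begin{equation}\label{eq:j1}
\limsup\frac{c\,j(1)}\nu\le f(0)-P_1\Phi(0).
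\end{equation}
In particular, $j(2)\le C\nu$.

\emph{Step 2: the origin lies in $\supp\mu_f$.} By \eqref{eq:lapzeta}, $|\Delta\zeta|\le C(\theta+m\theta+P_1\theta+|\Delta g|)$. Since $P_\sigma m\theta(0)\le j(2)$ for $\sigma\le1$, we obtain
\begin{equation}\label{eq:I}
I(s)\le C(j(s)+s\nu),\qquad s\le1 .
\end{equation}
Hence $|P_s\phi(0)|\le|P_1\phi(0)|+I(1)+o(\nu)\le C\nu$ for all $s\le1$, and $q(\phi)(0)=O(\nu^2)$. Now $h(0)=0$ and \eqref{eq:local} imply $m\phi(0)=o(\nu)$. By \eqref{eq:smooth} and dominated convergence, $m\Phi(0)=0$. Lemma \ref{lem:WH}(2) gives $0\in\supp\mu_f$.

\emph{Step 3: there is no concentration.} By Lemma \ref{lem:WH}(3), the right side of \eqref{eq:j1} equals $f(0)-\Phi(0)=\int_0^1P_\sigma\mu_f(0)\,d\sigma$. The part of $cj(1)/\nu$ coming from $\sigma\in[s,1]$ converges by \eqref{eq:smooth}. Subtracting it, and using Lemma \ref{lem:WH}(1) and \eqref{eq:I}, we find
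\begin{equation}\label{eq:small}
\limsup\frac{j(s)+I(s)}\nu\le C\sqrt s\qquad\text{for every }s\in(0,1].
\end{equation}
Fix $s\le1/2$. We have $|\nabla p_\sigma|\le C\sigma^{-1/2}p_{2\sigma}$, and $P_{2\sigma}|\Delta\zeta|$ is bounded. Therefore
\[
|\nabla\zeta(0)|\le|\nabla z_s(0)|+C\int_0^s\sigma^{-1/2}P_{2\sigma}|\Delta\zeta|(0)\,d\sigma+o(\nu)\le C_s\nu+C\sqrt{I(2s)},
\]
where we split the integral at $\sigma=I(2s)$. Similarly,
\[
|\Lambda_\theta^0\Delta\zeta(0)|\le Cj(s)+\int_s^1P_\sigma(\theta|\Delta z_\sigma|)(0)\,d\sigma\le Cj(s)+o(\nu),
\]
because $\Delta z_\sigma$ is bounded and tends to zero locally uniformly for $\sigma\in[s,1]$. Letting $T\to0$ and then $s\to0$, we conclude from \eqref{eq:small} that $|\nabla\zeta(0)|^2$ and $\Lambda^0_\theta\Delta\zeta(0)$ are $o(\nu)$.

\emph{Step 4: the sign of $F$.} The last term in \eqref{eq:F} is nonnegative. At the origin, $\Delta g$ and $|\nabla z_1|^2$ are $o(\nu)$, and $S_1(\theta z_1)=cP_1\theta+o(\nu)$. Using Step 3, \eqref{eq:smooth} and $\Delta\Phi=(I-P_1)\mu_f$, we arrive at
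\[
\liminf\frac{F(0)}\nu\ge\frac{2c_0}{b_0}\big(\Delta P_1\Phi+P_1\mu_f\big)(0)=\frac{2c_0}{b_0}(2P_1-P_2)\mu_f(0).
\]
This is positive by Step 2 and Lemma \ref{lem:WH}(3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chatter}]
Fix $x_*\in\Gamma\cap O$. There is a ball $B\subset O$ centered at $x_*$, in the original variable $x$, with the following property. For all small $T$ and all optimal $\theta$, every point of $B$ where $h=\Delta h=0$ is unsaturated. Indeed, otherwise we could choose $T\to0$ and $x_T\to x_*$ contradicting Proposition \ref{prop:unsat}.

Since $\nabla y_0(x_*)\ne0$, the ball $B$ contains a point where $0<\theta_0<1$. By Lemma \ref{lem:gray}, the interior $Z$ of $\{h=0\}$ meets $B$ for small $T$. The ball also contains an open set where $|y_0|<b_0c_0$. On that set $h\to y_0^2/b_0^2-c_0^2<0$ in $L^1$ by Lemma \ref{lem:limit}, so $B\not\subset Z$ for small $T$.

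Hence there is a point $\bar x\in\partial Z\cap B$. There $h=\Delta h=0$, so $\bar x$ is unsaturated. Assertions (1) and (2) follow from Lemma \ref{lem:junction}, \eqref{eq:switch} and \eqref{eq:singular}. By Lemma \ref{lem:nash}(2), a solution of \eqref{eq:classical} would be a relaxed solution, and (1) excludes this.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:profile}]
In the original variable, $g\to y_0$ uniformly near $x_*$, and $bc\to b_0c_0=y_0(x_*)$. Since $\nabla y_0(x_*)\ne0$, there are centers $x_T'\to x_*$ at which $g=bc$. For these centers, $\nu=\sqrt T$ and $f(X)=|\nabla y_0(x_*)|\,X\cdot n$. By Lemma \ref{lem:edge}, $c\theta/\sqrt T\to|\nabla y_0(x_*)|\,\mu(X\cdot n-\tau)$ as distributions. The convergence is vague because the measures are nonnegative. It remains to set $x_T=x_T'+\tau\sqrt T\,n$.
\end{proof}

\section{Classical optimal actuator locations with infinitely many components}\label{sec:5}
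In this section, we prove Theorem \ref{thm:classical}. Here $d=1$, $a=0$ and $T$ is fixed, so $\eta=\zeta$. We write $D$ for the rescaled interval and assume $y_0\ne0$.

Put $\lambda=1/b$ and $v=b\zeta$. The equilibrium conditions become
\[
v=(I+\lambda\Lambda_\theta^0)^{-1}S_1y_0,\qquad\theta\text{ maximizes }\int_D\theta H\text{ over }\Theta,\qquad H=Q(v,v).
\]
They also make sense for $\lambda=0$. The function $H$ is continuous and vanishes on $\partial D$. It is positive a.e., because $S_1v$ is analytic and nonzero. So there is a unique $c$ with $|\{H>c^2\}|\le\alpha|D|\le|\{H\ge c^2\}|$, and $c>0$. The function $h=H-c^2$ depends only on $(y_0,\lambda)$. For $\lambda>0$ it is $b^2$ times the switching function used so far.

We say that $(y_0,\lambda)$ is \emph{pure} if some equilibrium density is an indicator function. A \emph{flat zero} is a point of $D$ where $h=h'=h''=0$.

\begin{lemma}\label{lem:closed}
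Let $(y_{0,j},\lambda_j)\to(y_0,\lambda)$ in $L^2(D)\times[0,\infty)$, with $\lambda_j>0$ and $y_0\ne0$.
\begin{enumerate}
\item[(1)] If no $(y_{0,j},\lambda_j)$ is pure, then $h$ has a flat zero.
\item[(2)] If every $(y_{0,j},\lambda_j)$ is pure and $\lambda>0$, then $(y_0,\lambda)$ is pure.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose equilibrium densities $\theta_j$, which in case (2) we take to be indicator functions. Along a subsequence, $\theta_j\rightharpoonup\theta$. Then $v_j$ converges in $L^2$, and also in $C^1(\overline D)$ because $[v_j]\le C$. The limit is an equilibrium with density $\theta$. By \eqref{eq:Q2} and the uniqueness of $c$, we have $h_j\to h$ uniformly and in $C^2_{\rm loc}$.

In case (1), $\{h_j=0\}$ has positive measure, so it contains flat zeros. They stay away from $\partial D$, where $h<0$. Any limit point of them is a flat zero of $h$.

In case (2), dominated convergence in \eqref{eq:F} shows that $F_j\to F$ and $k_j\to k$ locally uniformly. Suppose that $\{0<\theta<1\}$ has positive measure. At almost every point $X_0$ of this set, we have $k\theta=F$, $S_1v\ne0$, and $h=h'=h''=h'''=0$. We may also assume that $X_0$ is a Lebesgue point of $h''''$ with value $0$, so that $\sup_{|X-X_0|<r}|h|=o(r^4)$.

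By \eqref{eq:Q2}, $v^2\ge(S_1v)^2>0$ at $X_0$. Hence $k(X_0)>0$, and $X_0$ is unsaturated. For a small fixed $r$ and large $j$, Lemma \ref{lem:core} applies to the $j$th equilibrium. By \eqref{eq:singular}, $\theta_j=F_j/k_j\in(0,1)$ near $X_0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:generic}
For $y_0$ outside a meager subset of $L^2(D)$, the following holds for all $\lambda\ge0$. If some equilibrium density is the indicator function of a finite union of intervals, then $h$ has no flat zero.
\end{lemma}
\begin{proof}
Suppose that $\theta$ is such an indicator function and that $X_0$ is a flat zero. Let $\mathcal X$ consist of $X_0$ and the jump points of $\theta$ in $D$, and let $l$ be its cardinality. Then $h=0$ on $\mathcal X$. Fix the order of these points and the values of $\theta$ between them. Because of the volume constraint, the parameter $\pi=(\lambda,c,\mathcal X)$ varies in a set of dimension $l+1$. We will find $l+2$ independent equations.

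At each $X\in\mathcal X\setminus\{X_0\}$, we take the equation $H(X)=c^2$ if $v(X)\ne0$, and the equation $v(X)=0$ otherwise. At $X_0$ we take
\[
H=c^2,\ H'=H''=0\quad\text{if }v(X_0)\ne0,\qquad v=S_1v=(S_1v)'=0\quad\text{otherwise}.
\]
In the second case, the equations follow from $H''(X_0)=0$ and \eqref{eq:Q2}.

Since $\|S_s\|_{L^1\to H_0^1}\le Cs^{-3/4}$, the operator $\Lambda_\theta^0$ maps $L^2$ into $H_0^1$. As an operator on $H_0^1$, it is a Lipschitz function of $\theta\in L^1$. Hence $y_0\mapsto v$ is a bounded operator from $L^2$ to $H^1_0$ with dense range, and it is locally Lipschitz in $\pi$. By \eqref{eq:Q2}, our equations are given by bounded linear or quadratic forms in $v\in H_0^1$. Proposition \ref{prop:fourth} bounds $v$ in $C^1$ and $H$ in $C^3_{\rm loc}$ for $\|y_0\|\le1$. So, as forms in $y_0$, they are locally Lipschitz in $\pi$.

We claim that their differentials in $v$ are linearly independent. Fix $X\in\mathcal X$ and $\psi\in C_c^\infty(\R)$, and test with $\varphi=\psi_r''$, where $\psi_r=\psi((\cdot-X)/r)$. As $r\to0$, the differentials attached to the other points tend to zero on $\varphi$. So do $S_1\varphi(X_0)$ and $(S_1\varphi)'(X_0)$. Integration by parts in $s$ gives
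\[
Q(v,\varphi)=S_1v\,S_1\psi_r-v\psi_r-Q(v'',\psi_r).
\]
Near $X$, the last term is $o(1)$ and its first derivative is $O(1)$. Its second derivative is $O(1/r)$, by the polarized form of \eqref{eq:Q2}. Thus
\[
r^i\partial^iQ(v,\varphi)(X)\to-v(X)\psi^{(i)}(0)\quad(i=0,1,2),\qquad r^2\varphi(X)=\psi''(0).
\]
Consider a vanishing linear combination of the differentials. At each point these limits eliminate the coefficients one by one, starting with the highest order. Only $S_1\varphi(X_0)$ and $(S_1\varphi)'(X_0)$ can remain, and these two functionals are independent. This proves the claim. By the density of the range, the differentials in $y_0$ are independent too.

By the implicit function theorem, there is a splitting $L^2(D)=\mathcal Y\oplus\R^{l+2}$ in which the nearby solutions $(y_0,\pi)$ of the equations have the form $y_0=(y',\Xi(y',\pi))$. The map $\Xi$ is continuous, and Lipschitz in $\pi$. Let $y'$ range over a small closed ball and $\pi$ over a compact neighborhood. The resulting set of initial states is closed. It meets each fiber $\{y'\}\times\R^{l+2}$ in a Lipschitz image of a set of dimension $l+1$, so it has empty interior. There are countably many choices of ordering and of equations, and the space of pairs $(y_0,\pi)$ is separable. Hence countably many such sets cover all exceptional $y_0$.
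\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:classical}]
For $\e\ge\|e^{T\Delta}y_0\|^2$, every admissible set is optimal. Hence, by Lemma \ref{lem:nash}, $y_0\in\mathcal O_T$ if and only if $y_0\ne0$ and $(y_0,\lambda)$ is not pure for some $\lambda>0$. This set is open by Lemma \ref{lem:closed}(2).

Let $y_0\in\mathcal O_T$ lie outside the meager set of Lemma \ref{lem:generic}, and put
\[
\lambda_*=\inf\{\lambda>0\mid(y_0,\lambda)\text{ is not pure}\}.
\]
By Lemma \ref{lem:closed}(1), the function $h$ at $\lambda_*$ has a flat zero. By Lemma \ref{lem:generic}, no equilibrium density at $\lambda_*$ is the indicator function of a finite union of intervals.

At $\lambda=0$, the function $H=\int_1^2(S_sy_0)^2ds$ is analytic and nonconstant on $\overline D$. So the equilibrium density at $\lambda=0$ is such an indicator function, and therefore $\lambda_*>0$. All smaller positive values of $\lambda$ are pure, so $(y_0,\lambda_*)$ is pure by Lemma \ref{lem:closed}(2).

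Let $\e$ be the tolerance that corresponds to $b=1/\lambda_*$ in Lemma \ref{lem:nash}. The solutions of \eqref{eq:classical} for this $\e$ are exactly the sets whose indicator functions are equilibrium densities at $\lambda_*$. Such a set exists, and none agrees a.e.\ with a finite union of intervals.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AFP} L. Ambrosio, N. Fusco, and D. Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.
\bibitem{AW} B. Azmi and D. Wachsmuth. Optimal actuator support design for infinite-horizon linear-quadratic parabolic control problems. arXiv:2611.12553.
\bibitem{Be} F. Bernis. Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension $N$. \emph{Comm. Partial Differential Equations}, 9, 1984.
\bibitem{CF} L. A. Caffarelli and A. Friedman. The obstacle problem for the biharmonic operator. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.}, 6, 1979.
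\bibitem{Ch} C. Christof. A bang-bang solution with infinitely many switching points for a parabolic boundary control problem with terminal observation. arXiv:2506.12768.
\bibitem{ET} I. Ekeland and R. Temam. \emph{Convex Analysis and Variational Problems}. North-Holland, 1976.
\bibitem{Fe} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol. II. Wiley, second edition, 1971.
\bibitem{Fu} A. T. Fuller. Study of an optimum non-linear control system. \emph{J. Electronics Control}, 15:63--71, 1963.
\bibitem{GXY} B.-Z. Guo, Y. Xu, and D.-H. Yang. Optimal actuator location of the minimum norm controls for heat equation with general controlled domain. arXiv:1501.05448.
\bibitem{MPT} I. Mazari-Fouquer, Y. Privat, and E. Tr\'elat. Large-time optimal observation domain for linear parabolic systems. arXiv:2402.03980.
\bibitem{McP} J. P. McDanell and W. F. Powers. Necessary conditions for joining optimal singular and nonsingular subarcs. \emph{SIAM J. Control}, 9, 1971.
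\bibitem{MuP} A. M\"unch and F. Periago. Optimal distribution of the internal null control for the one-dimensional heat equation. \emph{J. Differential Equations}, 250, 2011.
\bibitem{Ou} E. M. Ouhabaz. \emph{Analysis of Heat Equations on Domains}. Princeton University Press, 2005.
\bibitem{PTZw} Y. Privat, E. Tr\'elat, and E. Zuazua. Complexity and regularity of maximal energy domains for the wave equation with fixed initial data. \emph{Discrete Contin. Dyn. Syst.}, 35, 2015.
\bibitem{PTZ} Y. Privat, E. Tr\'elat, and E. Zuazua. Optimal shape and location of sensors for parabolic equations with random initial data. \emph{Arch. Ration. Mech. Anal.}, 216, 2015.
\bibitem{TZ} E. Tr\'elat and E. Zuazua. Optimal actuator design across ranks and control horizons. arXiv:2609.37081.
\bibitem{YZ16} D. Yang and J. Zhong. Observability inequality of backward stochastic heat equations for measurable sets and its applications. arXiv:1604.03672.
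\bibitem{YZ} D. Yang and J. Zhong. Optimal actuator location of the minimum norm controls for stochastic heat equations. arXiv:1710.06079.
\bibitem{ZB} M. I. Zelikin and V. F. Borisov. \emph{Theory of Chattering Control}. Birkh\"auser, 1994.
\end{thebibliography}
\end{document}
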